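# Policy-Guided Heuristic Search with Few Re-expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin Tree Search (LevinTS) and Policy-guided Heuristic Search (PHS) can guarantee a search loss of at most $B$, the least ratio $g/\pi$ of path loss to probability over all solution paths. When several paths lead to the same state, they preserve this guarantee by expanding the state again, possibly many times. We ask how many of these re-expansions are necessary. Simply omitting them can make the search loss exponential in $B$. We introduce a variant of PHS that never re-expands a state and has search loss at most $g^p/\pi^q$, for any chosen exponents with $1/p+1/q=1$. No algorithm that discards duplicates, even a randomized one, achieves exponents with $1/p+1/q>1$. In particular, the best power of $B$ without re-expansions is $B^2$. With $r$ expansions per state, the best exponent of $B$ for deterministic algorithms is $1+\Theta(\log r/r)$. For a search loss of $O(B)$, they need $\Omega(\log B/\log\log B)$ expansions of some state, and $O(\log B)$ suffice. The lower bounds assume only that a new edge into an expanded state cannot influence the rest of the search until that state is expanded again.

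## 1 Introduction

We consider deterministic single-agent problems in which many paths lead to the same state, as in Sokoban or the sliding-tile puzzle. A search algorithm for such problems must decide what to do when it finds a new path to a state it has already expanded.

This question has been studied at length for algorithms that bound the cost of the solution. With a consistent heuristic, A\* can discard the new path (Hart et al., 1968). So can Weighted A\* (Likhachev et al., 2003), and Chen and Sturtevant (2021) characterize the priority functions with this property. With an inconsistent heuristic, A\* may perform exponentially many re-expansions (Martelli, 1977), an overhead that IBEX reduces to a logarithmic factor (Helmert et al., 2019).

LevinTS (Orseau et al., 2018) and PHS (Orseau and Lelis, 2021) bound the *search loss* instead, in terms of the quality of a policy. Orseau and Lelis prove their main results for trees and note that discarding duplicates may eliminate the best solution node. They give a safe pruning rule, which allows re-expansions, and suggest IBEX for cases where the rule prunes too little. The later guarantees for rerooted search (Orseau et al., 2024, 2026; Tuero et al., 2026) refer to the path of a node that is actually visited, so they do not measure what pruning has lost. To our knowledge, it has not been asked which guarantees are possible when re-expansions are limited.

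In this work we answer this question. Below, $B$ is the bound that PHS attains without a heuristic and with unlimited re-expansions.

| Expansions per state | Search loss | Lower bound |
|---|---|---|
| $1$ | $g^p/\pi^q$ with $\frac1p+\frac1q=1$, e.g. $B^2$ | the exponents are optimal |
| $r$ | $O_r\big(B^{1+O(\log r/r)}\big)$ | exponent $1+\Omega(\log r/r)$ |
| $1+\log_2B$ | $4B$ | $\Omega(\log B/\log\log B)$ expansions of some state |

The first row requires changing only the evaluation function of PHS, and it can also use a consistent heuristic. The upper bound in the last row is a simple combination of known ideas, on which the second row builds. The first lower bound holds for randomized algorithms and the other two for deterministic ones.

## 2 Notation and Background

A problem is a directed graph of states with finite out-degrees, together with a root $s_0$, a set of solution states, a loss $\ell(s)\ge1$ for each state, and a policy. The policy gives each edge a probability $\pi(s'|s)>0$ with $\sum_{s'}\pi(s'|s)\le1$. It is *proper* if equality always holds.

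A node $n$ is a path from the root, and its state is the last state of the path. The path loss $g(n)$ is the sum of the losses of its states, including both ends. Its probability $\pi(n)$ is the product of the probabilities of its edges. We define
$$B=\min_{n^*}\frac{g(n^*)}{\pi(n^*)},$$
where $n^*$ ranges over the solution nodes.

*Expanding* a state $s$ incurs the loss $\ell(s)$, ends the search if $s$ is a solution, and otherwise generates the edges leaving $s$. A state is *closed* once it has been expanded. The search loss $L$ is the total loss incurred, including re-expansions.

Our examples and lower bounds use unit losses and no heuristic, and a *step* is one expansion. A *chain* is a sequence of states joined by edges of probability 1. Its *tip* at a given step is its first state that is not closed.

### 2.1 Background

Best-First Search (BFS) repeatedly extracts a node of least value from a priority queue and either prunes it or expands it. PHS is BFS with the value $\eta(n)g(n)/\pi(n)$, where $\eta\ge1$ is a heuristic factor. With $\eta=1$ it satisfies $L\le B$ on trees (Orseau and Lelis, 2021, Corollary 2). With unit losses as well, it is LevinTS.

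On graphs, the simplest option is to prune every node whose state is closed. This can be very costly.

**Example 1 (Pruning all duplicates).** The root has children $s_1,\dots,s_d$ with $\pi(s_i|s_0)=\frac18(\frac34)^{i-1}$, and it enters an infinite chain with probability $\frac12$. Each $s_i$ with $i<d$ leads to $s_{i+1}$ with probability 1, and $s_d$ is the solution. The path through $s_1$ gives $B\le8(d+1)$.

With $\eta=1$, the direct node to $s_i$ has value $16(\frac43)^{i-1}$. Its child has $\frac32$ times this value, so it comes after the direct node to $s_{i+1}$. Hence every $s_i$ is closed by its direct node. The $k$-th state of the chain has value $2(k+1)$, so $L\ge8(\frac43)^{d-1}-2$, which is exponential in $B$. ∎

*Safe* pruning discards a node only if an earlier node of the same state has no larger value and no smaller probability. It retains $L\le B$ (Orseau and Lelis, 2021, Theorem 10), but may spend most of the search on re-expansions.

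**Example 2 (Safe pruning).** Take a path $u_1,\dots,u_k$ from the root $u_1$, a chain $v_1,\dots,v_k$ ending at the solution, and an edge from each $u_i$ to $v_1$. Choose the policy so that the node entering $v_1$ from $u_i$ has probability $(2k+i)/(3k^2)$. Its descendant at $v_j$ has value proportional to $(i+j)/(2k+i)$. Both the value and the probability increase with $i$, so no node is pruned. All nodes with $i+2j\le2k$ are expanded before the solution, giving $\Omega(k^2)$ expansions on $2k$ states. ∎

### 2.2 Definition of the Search Problem

For $p,q\ge1$, we say that an algorithm *has exponents $(p,q)$* if there is a constant $C\ge1$ such that
$$L\le C\,\frac{g(n^*)^p}{\pi(n^*)^q}\tag{1}$$
for every problem and every solution node $n^*$. For randomized algorithms, $L$ is replaced with its expectation. Solutions are recognized only on expansion, so on a graph without solutions (1) bounds the loss incurred until any given state is closed.

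We want the best exponents for a given number of expansions per state. This requires saying what counts as a re-expansion, since an algorithm could otherwise store the graph and propagate better paths through closed states for free.

An edge $(s,s')$ is generated at the first expansion of $s$. If $s'$ was already closed, the edge is *private* to $s'$ until $s'$ is next expanded. All other generated edges are *public*. An edge carries its probability and the losses and heuristic values of its ends.

An algorithm is **local** if at each step it gives every generated state $s$ a value that depends only on

- the sequence of past expansions and the public edges, and
- the state $s$ and the edges private to $s$.

It then expands a state of least value, breaking ties by a fixed order on the states, and it stops if all values are $\infty$. A randomized local algorithm is a distribution over deterministic ones.

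Local algorithms have unlimited memory and computation, and may change all values at every step. They include BFS with any evaluation function of the path and any pruning rule that compares nodes of the same state, as well as iterated versions of such searches. With one expansion per state, locality just means that edges into closed states are discarded.

## 3 Search Without Re-expansions

The failure in Example 1 arises because $g/\pi$ is not order-preserving in the sense of Dechter and Pearl (1985): two nodes of the same state may swap ranks when both are extended by the same edge. We therefore summarize a path by a single number that determines the numbers of all its extensions.

Fix $p,q>1$ with $1/p+1/q=1$, that is, $(p-1)(q-1)=1$. For the root node $n_0$ and a child $n'$ of a node $n$, define the *inflated path loss* by
$$G(n_0)=\ell(n_0),\qquad G(n')=\frac{G(n)}{\pi(n'|n)^{q-1}}+\ell(n').$$
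Unrolling the recursion gives $G(n)=\sum_{m}\ell(m)\,(\pi(m)/\pi(n))^{q-1}$, where $m$ ranges over $n$ and its ancestors. Hence $g\le G\le g/\pi^{q-1}$. The term of the root alone gives $G^{p-1}\ge1/\pi$. Together,
$$\frac{g(n)}{\pi(n)}\;\le\;G(n)^p\;\le\;\frac{g(n)^p}{\pi(n)^q}.\tag{2}$$

Let $h\ge0$ be a finite *consistent* heuristic: $h$ is zero on solutions, and $h(s)\le\ell(s')+h(s')$ for every edge $(s,s')$. The algorithm $\mathrm{PHS}_p$ is BFS with the value $f=G+h$, pruning every node whose state is closed. By (2), $f^p=\eta g/\pi$ for some $\eta\ge1$, so this is PHS with a path-dependent heuristic factor.

**Theorem 3 ($\mathrm{PHS}_p$ upper bound).** $\mathrm{PHS}_p$ expands each state at most once. For every solution node $n^*$, it returns a solution with
$$L\le\frac{g(n^*)^p}{\pi(n^*)^q}\sum_{n\in\mathcal L}\frac{\pi(n)}{(1+h(n)/G(n))^p},$$
where $\mathcal L$ is the set of leaves of the tree of expanded nodes.

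*Proof.* Since $G(n')\ge G(n)+\ell(n')$ and $h$ is consistent, $f$ is non-decreasing from parent to child.

We claim that before each expansion, for every node $n$ whose state is not closed, the queue contains a node of value at most $f(n)$ whose state is not closed. The claim implies that the node being expanded has the least $G$ among all nodes of its state. We prove it by induction, the first expansion being clear.

Let $n'$ be the first node on the path to $n$ whose state is not closed. By induction, the state of its parent was closed by a node $m$ with $G(m)\le G(\mathrm{par}(n'))$. The child $m'$ of $m$ with the same state as $n'$ is still in the queue. The recursion for $G$ is increasing, so $f(m')\le f(n')\le f(n)$. This proves the claim.

Taking $n=n^*$ shows that the queue stays nonempty until a solution is expanded, and that every expanded node has $f\le G(n^*)$. Only finitely many nodes satisfy this inequality, so a solution is returned.

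We now count by leaves, as Orseau and Lelis (2021) do. By the left side of (2),
$$L\le\sum_{n\in\mathcal L}g(n)\le\sum_{n\in\mathcal L}\pi(n)G(n)^p\le G(n^*)^p\sum_{n\in\mathcal L}\pi(n)\Big(\frac{G(n)}{f(n)}\Big)^p.$$
The right side of (2) completes the proof. ∎

**Corollary 4 (Simplified upper bound).** $\mathrm{PHS}_p$ satisfies (1) with $C=1$. In particular, $\mathrm{PHS}_2$ has $L\le B^2$.

*Proof.* The probabilities of the leaves of a tree sum to at most 1. ∎

For $p=2$ the update is simply $G(n')=G(n)/\pi(n'|n)+\ell(n')$. With it, Example 1 takes at most $2d+7$ steps and Example 2 at most $2k$. When solutions are short and improbable, a larger $p$ brings the exponent of $1/\pi$ as close to 1 as desired.

The next result shows that this trade-off cannot be improved.

**Theorem 5 (Lower bound without re-expansions).** If a local algorithm, possibly randomized, never re-expands a state and has exponents $(p,q)$, then $1/p+1/q\le1$. This holds even if only proper policies are considered.

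*Proof.* Fix an integer $K\ge2$, and let $b$ be a large integer. With $C$ as in (1), set
$$T_k=\lceil 4KC\,2^p(Kb^k)^q\rceil,\qquad \lambda_k=\lceil4K\,T_{k+1}/b^k\rceil.$$
The graph $\Gamma$ has bundles numbered $k=0,\dots,K-1$. Bundle $k$ consists of $b^k$ chains of $\lambda_k$ states, each entered from the root with probability $1/(Kb^k)$. The last state of every chain leads back to the root with probability 1. There is no solution.

Run the algorithm on $\Gamma$, and independently draw a uniform chain $X_k$ from each bundle. Consider two kinds of events.

(a) For $k\ge1$, the first state of $X_k$ is closed by step $T_k$. By (1) and Markov's inequality, this fails with probability at most $1/(4K)$.

(b) For $k\ge0$, the last state of $X_k$ is not closed by step $T_{k+1}$. At most $T_{k+1}/\lambda_k$ chains of bundle $k$ can be completed by then, so this also fails with probability at most $1/(4K)$.

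Thus all these events hold together with probability at least $1/2$.

Form $\Gamma_X$ by redirecting the last edge of $X_k$ to the first state of $X_{k+1}$, for each $k<K-1$. Make the last state of $X_{K-1}$ the solution. Both $\Gamma$ and $\Gamma_X$ have proper policies.

When all the events hold, each redirected edge is generated after its new end has been closed, so it is private in both graphs. The states that are not closed then have the same values in both graphs, and only these states are ever expanded. By induction on the steps, the two runs with the same random choices agree until the solution is expanded. Therefore $L>T_K$ on $\Gamma_X$. By averaging, some fixed $X$ has $\mathbb E[L]\ge T_K/2=\Omega(b^{qK})$.

In $\Gamma_X$, the path through $X_0,\dots,X_{K-1}$ has probability $1/K$ and path loss $1+\sum_k\lambda_k=O(b^{(q-1)K+1})$. Letting $b\to\infty$ in (1) gives $qK\le p((q-1)K+1)$. Letting $K\to\infty$ gives $q\le p(q-1)$, which is the claim. ∎

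## 4 Search with Few Re-expansions

We now allow $r$ expansions per state. Budgeted Levin Search ($\mathrm{BLS}_r$, Algorithm 1) runs in passes with increasing budgets $\Theta_1,\Theta_2,\dots$. An expanded state pays its loss from its budget and divides the remainder among its children according to the policy.

This rule is the slenderness cost of Orseau et al. (2024), written as a remaining budget. In this form it is order-preserving within a pass, so each pass expands a state at most once, as in the graph-search version of IBEX.

A state *retires* $r$ passes after its first expansion. From then on it acts as an additional root, which is a form of rerooting (Orseau et al., 2024).

**Algorithm 1:** Budgeted Levin Search.

```
def BLS(r, Θ):
  for k = 1, 2, ...:
    R = states first expanded in a pass ≤ k - r   # retired
    Q = priority_queue(largest budget first)
    if R is empty: Q.insert(s0, Θ[k])
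    for each edge (s, s') with s in R and s' not in R:
      Q.insert(s', Θ[k] * π(s'|s))
    done = copy of R
    while Q is not empty:
      (s, β) = Q.extract_max()
      if s in done or β < ℓ(s): continue
      done += {s}
      incur_loss ℓ(s)
      if is_solution(s): return s
      for s' in children(s):
        Q.insert(s', (β - ℓ(s)) * π(s'|s))
```

Each state stores its incoming edges, so retired states need not be expanded to start a pass. The algorithm is local: a state is ranked by the next pass in which its known incoming edges give it enough budget, and then by that budget.

**Lemma 6 (One pass).** Pass $k$ incurs a loss of at most $\Theta_k\max\{1,|R|\}$. If $\Theta_k\ge B$, a solution is found by the end of pass $k$.

*Proof.* Initially the budgets in the queue sum to at most $\Theta_k\max\{1,|R|\}$. They remain non-negative, and expanding $s$ reduces their sum by at least $\ell(s)$. This proves the first statement.

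Suppose that $\Theta_k\ge B$ and the pass ends without a solution. Budgets are extracted in non-increasing order. Hence a non-retired state $s$ that is ever inserted with a budget $\beta\ge\ell(s)$ is expanded in this pass with a budget of at least $\beta$.

Take a solution path attaining $B$. Let $x_1,\dots,x_m$ be its states after the last retired one, or all its states if $R$ is empty. Let $\rho_i$ be the probability of the subpath from that retired state, or from the root, to $x_i$. Set
$$\beta_i=\rho_i\Big(\Theta_k-\sum_{j<i}\frac{\ell(x_j)}{\rho_j}\Big).$$
Since $\sum_{j\le m}\ell(x_j)/\rho_j\le B\le\Theta_k$, we have $\beta_i\ge\ell(x_i)$. The state $x_1$ is inserted with budget $\beta_1$. Expanding $x_i$ with budget at least $\beta_i$ inserts $x_{i+1}$ with budget at least $\beta_{i+1}$. So the solution $x_m$ is expanded, a contradiction. ∎

**Theorem 7 (BLS upper bounds).**

(a) With $r=\infty$ and $\Theta_k=2^k$, each state is expanded at most $1+\log_2B$ times, and $L\le4B$.

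(b) With $r$ finite, $\theta=(r+1)^{1/r}$ and $\Theta_k=2^{\theta^k}$, each state is expanded at most $r$ times. For a constant $C_r$ depending only on $r$,
$$L\le C_r\,B^{(1+1/r)(r+1)^{1/r}}.$$

*Proof.* (a) The first $k\ge1$ with $2^k\ge B$ has $2^k\le2B$. By Lemma 6, there are at most $k$ passes and $L\le2^{k+1}$.

(b) A state is expanded at most once in each of the $r$ passes before it retires. Let $L_k$ be the loss of the first $k$ passes, with $L_k=0$ for $k\le0$. In pass $k$ we have $|R|\le L_{k-r}$, so
$$L_k\le L_{k-1}+\Theta_k\max\{1,L_{k-r}\}.$$
For every integer $k$, let $U_k=2^{(1+1/r)\theta^k}\ge1$. Since $\theta^r=r+1$, we have $\Theta_kU_{k-r}=U_k$. By induction,
$$L_k\le U_k\prod_{j=1}^k\Big(1+\frac{U_{j-1}}{U_j}\Big),$$
and the product converges as $k\to\infty$. The first $k\ge1$ with $\Theta_k\ge B$ has $\Theta_k\le(2B)^\theta$, and Lemma 6 gives $L\le L_k$. ∎

The exponent in (b) is $1+(1+o(1))\ln r/r$. The same expression arises as a competitive ratio for scheduling contract algorithms on $r$ processors (Bernstein et al., 2002).

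### 4.1 Lower Bounds

When re-expansions are allowed, an algorithm can react to a better path. The lower bounds make it use up its re-expansions. They rely on the fact that an edge to which it does not react leaves no trace.

Fix a deterministic local algorithm, a graph, and steps $T\le T'$. Consider adding an edge $(x,v)$, where $v$ is closed after step $T$ and $x$ is not. We call the edge *silent* if $v$ is not expanded in steps $T+1,\dots,T'$, either with or without the edge.

**Lemma 8 (Silent edges).** Adding any set of silent edges into distinct states leaves the first $T'$ steps unchanged, provided the probabilities leaving each state still sum to at most 1.

*Proof.* Compare the runs with no added edge, with each single edge, and with all the edges. They agree on the first $T$ steps. Suppose they agree up to a step $t$ with $T\le t<T'$. Every added edge generated so far is private, so the runs have the same public information.

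Let $s$ be the state expanded next in the run with no added edge. No added edge leads to $s$. In the run with the single edge $(x,v)$, only the value of $v$ can differ, and $v$ is not chosen. So $s$ is chosen there and is ranked before $v$. In the run with all the edges, each such $v$ has the same value as in its single-edge run, and all other values are unchanged. Hence $s$ is chosen again. ∎

**Theorem 9 (Lower bound for a linear guarantee).** Suppose a deterministic local algorithm always has $L\le CB$. For every $K\ge1$, there is a problem with $B\le(2CK)^{O(K)}$ on which it expands some state more than $K$ times. Thus, for fixed $C$, some state needs $\Omega(\log B/\log\log B)$ expansions.

*Proof.* Let
$$b=\lceil16CK\rceil,\qquad W_i=(4b)^{K+1-i},\qquad T_i=b^{i-1}\lceil4CW_1\rceil.$$
The root enters $W_1$ infinite chains with probability $1/(2W_1)$ each. We call their first states *gates*. For each $i\le K$, the root also enters $W_i/b$ infinite chains, the *feeders* of round $i$, with probability $b/(2KW_i)$ each.

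We modify the graph so that, for each $i\le K+1$, a set $P_i$ of $W_i$ gates have each been expanded at least $i$ times by step $T_i$. For $i=1$ this follows from (1).

Round $i$ consists of steps $T_i+1,\dots,T_{i+1}$. At its start, at least half of its feeders have at most $2T_{i+1}/W_i$ closed states. Take $2W_{i+1}$ such feeders and delete the edges leaving their tips. Partition $P_i$ into groups of $2b$ gates, one group per chosen feeder. A *candidate* is an edge of probability 1 from such a tip to a gate of its group. A group is *settled* once one of its gates is expanded during the round.

We maintain that every candidate of an unsettled group has been silent since $T_i$. Before each step, compute the value each such candidate would give its gate if it were added alone. If the best of these is ranked before all values in the current graph, add that candidate. By Lemma 8, the earlier steps do not change, and the candidates of the other unsettled groups are still silent for those steps. Whether or not a candidate is added, the state now expanded is ranked before the candidates of all groups that remain unsettled. So these stay silent.

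Suppose that fewer than $W_{i+1}$ groups are settled at step $T_{i+1}$. Then the unsettled groups contain more than $W_i/2$ gates, and the chain of one of them has at most $2T_{i+1}/W_i$ closed states. Add the candidate into this gate, and make the tip of its chain the solution. The first $T_{i+1}$ steps are unchanged, so $L>T_{i+1}$. But the path through the feeder has path loss at most $3+4T_{i+1}/W_i\le8T_{i+1}/W_i$. Hence $CB\le16CK\,T_{i+1}/b\le T_{i+1}$, a contradiction.

So we can form $P_{i+1}$ from one re-expanded gate in each of $W_{i+1}$ settled groups. After round $K$, make the tip of any gate's chain the solution. Then $B\le2W_1(T_{K+1}+2)=(2CK)^{O(K)}$. ∎

**Theorem 10 (Lower bound for $r$ expansions).** For $r\ge2$, no deterministic local algorithm that expands each state at most $r$ times has exponents $(q,q)$ with $q\le1+\frac{\log_2r}{1024\,r}$.

The proof is in Appendix A. It shows that an algorithm cannot save its re-expansions for large improvements in probability, because the small improvements it ignores accumulate along a path.

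**Corollary 11 (Optimal exponent).** Let $e(r)$ be the infimum of the $q$ for which some deterministic local algorithm has $L=O(B^q)$ with at most $r$ expansions per state. Then $e(1)=2$, and $e(r)=1+\Theta(\log r/r)$ for $r\ge2$.

*Proof.* Follows from Corollary 4 and Theorems 5, 7 and 10. ∎

## 5 Conclusion

We related the guarantee of policy-guided search to the number of times a state may be expanded. Unlike A\* with a consistent heuristic, it cannot give up re-expansions for free, even with no heuristic at all. With one expansion per state, the achievable exponents are exactly those with $1/p+1/q\le1$, and one change to the evaluation function of PHS attains them. With $r$ expansions, the exponent of $B$ approaches 1 at the rate $\log r/r$.

We have not determined $e(r)$ exactly for $r\ge2$, and a factor of $\log\log B$ separates Theorems 7(a) and 9. We also do not know whether randomization helps when $r\ge2$. All our results are worst-case bounds. It would be useful to test $\mathrm{PHS}_p$ with learned policies, and to extend Theorem 3 to inconsistent heuristics.

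## Appendix A: Proof of Theorem 10

Let $N\ge2$ be a power of two, $K=N\log_2N$, and $q=1+1/(64N)$. Fix a deterministic local algorithm with exponents $(q,q)$. We show that it expands some state more than $K/4$ times.

The search is divided into $K$ rounds. In each round, some states of a tree receive a slightly more probable path. Lemma 12 finds a branch that the algorithm does not favor, even when a few of these paths lead into it. Lemma 13 shows that most states of this branch cannot ignore such a path. Lemma 14 concentrates the resulting re-expansions on one state.

**Parameters.** Let $M\ge48KN$ be a power of two, and set
$$H=M^K,\qquad m_i=M^{i-1},\qquad D=3KH/M.$$
Let $t_1=2H$, and for $1\le i\le K$ let
$$w_i=2^{\lceil i/N\rceil}H/N,\qquad t_{i+1}=t_i+w_i.$$
Then $m_i$ divides $w_i$, which divides $H$, and
$$w_i\ge8m_i,\qquad D\le w_i/32,\qquad t_{i+1}\le2Nw_i.\tag{3}$$
Let $b$ be a sufficiently large integer and $T_i=b^{t_i}$. Round $i$ consists of steps $T_i+1,\dots,T_{i+1}$. Constants hidden by $O(\cdot)$ may depend on everything except $b$.

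**The graphs.** Start with a complete $b$-ary tree of depth $H$ whose edges have probability $1/(2b)$. Each tree state also enters $K+1$ infinite chains of its own, numbered $1,\dots,K+1$, with probability $1/(2K+2)$ each. Since $q<2$, by (1) all tree states are closed by step $T_1$.

An *offer* is a pair $(i,v)$, where $i\le K$ is a round and $v$ is a tree state of depth $j\ge1$. Its *source* is the ancestor of $v$ at depth $\max\{0,j-m_i\}$. A set $\omega$ of offers is *valid* if each source has at most $2H$ offers in each round.

For valid $\omega$, build $\Gamma(\omega)$ in stages $i=1,\dots,K+1$:

1. Run the algorithm on the current graph for $T_i$ steps. For each tree state $u$, let $\lambda_i(u)$ be the number of closed states on chain $i$ of $u$.
2. If $i\le K$, delete the edge leaving the tip of each such chain. Give the tip an edge of probability $1/(2H)$ to $v$ for every offer $(i,v)\in\omega$ with source $u$.

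Stage $i$ changes only edges that have not been generated, so it preserves the first $T_i$ steps. In particular, $\sum_u\lambda_i(u)\le T_i$.

A *pattern* is a sequence $A=(A_1,\dots,A_K)$ of subsets of $\{1,\dots,H\}$. It is *sparse* if $|A_i|\le H/m_{i+1}$ for all $i$. Given a root-to-leaf branch $v_0,\dots,v_H$, we identify $A$ with the set of offers $\{(i,v_j):j\in A_i\}$.

**Lemma 12 (A hidden branch).** There are a branch and a set $\omega_0$ of offers to states off the branch with the following properties. Each source has at most $H$ offers of $\omega_0$ in each round. For every sparse pattern $A$, the graph $\Gamma(\omega_0\cup A)$ satisfies
$$\lambda_i(v_j)\le b^{\,t_i-j+D}\qquad(1\le i\le K+1,\ 0\le j\le H).\tag{4}$$

*Proof.* Draw the branch uniformly. Independently, put each offer $(i,v)$ in $\omega$ with probability $b^{-2m_i}$. Let $\omega_0$ consist of the offers in $\omega$ to states off the branch.

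A source has at most $2b^{m_i}$ possible offers in round $i$. So it gets more than $H$ of them with probability at most $(2/b)^{H+1}$. There are at most $2Kb^H$ pairs of a source and a round. Hence the first property fails with probability $O(1/b)$.

For any fixed valid $\omega$, the state $v_j$ is uniform among $b^j$ states, so $\lambda_i(v_j)$ has mean at most $b^{t_i-j}$. By Markov's inequality, the probability that $\omega$ is valid and $\Gamma(\omega)$ violates (4) is $O(b^{-D})$.

The pattern of $\omega$ on the branch is independent of the pair consisting of the branch and $\omega_0$. It equals a given sparse $A$ with probability at least
$$(1-b^{-2})^{KH}\,b^{-\sum_i2m_i|A_i|}\ge\tfrac12\,b^{-2KH/M}.$$
Conditioning on this event, the probability that $\omega_0\cup A$ is valid and violates (4) is $O(b^{-D+2KH/M})=O(1/b)$. There are at most $2^{KH}$ patterns, and the first property makes every $\omega_0\cup A$ valid. A union bound completes the proof. ∎

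Fix this branch and $\omega_0$. Divide the depths $1,\dots,H$ into consecutive *$i$-blocks* of length $m_i$.

Consider a round $i\le K$, with sets $A_1,\dots,A_{i-1}$ that meet the sparsity condition. Let $P$ contain exactly one depth from each $i$-block, and let $A_i\subseteq P$ with $|A_i|\le H/m_{i+1}$. We call $j\in P\setminus A_i$ *silent for $A_i$* if the edge of the offer $(i,v_j)$ is silent during round $i$, for the graph obtained after stage $i$.

**Lemma 13 (Few offers are silent).** At most $|P|/4$ depths are silent for $A_i$.

*Proof.* Add the offers of all silent depths. The set of offers remains valid, and by Lemma 8 the first $T_{i+1}$ steps are unchanged. Hence (4) still holds for $\lambda_i$ and $\lambda_{i+1}$.

Take a window of depths $x+1,\dots,x+w_i$, where $x$ is a multiple of $w_i$, and suppose it contains $z$ silent depths. Discard its first $i$-block. Of the remaining blocks, keep either the even or the odd ones, whichever contain more silent depths. This leaves $k\ge(z-1)/2$ silent depths $j$ whose intervals $[j-m_i,j]$ are disjoint and lie in $[x,x+w_i]$.

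Consider the path that follows the branch from the root to $v_{x+w_i}$ with $k$ detours. For each of these $j$, it goes from $v_{j-m_i}$ to $v_j$ through chain $i$ and the offer. It then follows chain $i+1$ of $v_{x+w_i}$ to its tip at step $T_{i+1}$. By (4) and $t_{i+1}-w_i=t_i$, this path has
$$g=O(b^{\,t_i-x+D}),\qquad 1/\pi=O(b^{\,x+w_i-km_i}).$$
Its last state is not closed at step $T_{i+1}$, so (1) gives $b^{t_{i+1}}=O(b^{\,q(t_{i+1}+D-km_i)})$.

The number of possible pairs $(i,k)$ does not depend on $b$. For large $b$ we therefore have $t_{i+1}\le q(t_{i+1}+D-km_i)$. With (3), this yields
$$km_i\le D+(q-1)t_{i+1}\le w_i/16.$$
Thus $z\le1+w_i/(8m_i)\le w_i/(4m_i)$. The window contains $w_i/m_i$ depths of $P$, so summing over the windows proves the lemma. ∎

**Lemma 14 (Accumulating expansions).** For each $i\le K+1$, there are sets $A_1,\dots,A_{i-1}$ meeting the sparsity condition, and a set $P_i$ with one depth in each $i$-block, with the following property. The states $v_j$ with $j\in P_i$ have on average been expanded at least $1+(i-1)/4$ times by step $T_i$.

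*Proof.* For $i=1$, take all depths.

Given $P_i$, each $(i+1)$-block $I$ contains $M$ of its depths. Independently for each $I$, choose one of them, $J_I$, uniformly, and toss a fair coin. Let $P_{i+1}$ consist of all the $J_I$, and let $A_i$ consist of those whose coin shows heads. Then $|A_i|\le H/m_{i+1}$.

The set $A_i\setminus I$ is independent of $J_I$ and of the coin of $I$. Let $\sigma_I$ be the probability that $J_I$ is silent for $A_i\setminus I$. When the coin shows tails, $A_i=A_i\setminus I$. So the expected number of depths in $I$ that are silent for $A_i$ is at least $M\sigma_I/2$. By Lemma 13, the average of $\sigma_I$ over the blocks is at most $1/2$.

If $J_I$ is not silent for $A_i\setminus I$, then $v_{J_I}$ is expanded in round $i$ for at least one outcome of its coin. It is therefore expanded in round $i$ with probability at least $(1-\sigma_I)/2$, which averages to at least $1/4$.

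The counts at step $T_i$ do not depend on $A_i$, and choosing the $J_I$ uniformly preserves their average in expectation. Hence some outcome increases the average by at least $1/4$. ∎

*Proof of Theorem 10.* Let $N$ be the least power of two with $N\ge8r/\log_2r$. Then $N\ge\sqrt r$, so $K=N\log_2N\ge4r$. Also $N\le16r/\log_2r$, so an algorithm as in the theorem has exponents $(q,q)$ for $q=1+1/(64N)$. By Lemma 14 with $i=K+1$, it expands some state at least $1+K/4>r$ times, a contradiction. ∎
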